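# Delay constrained routing with "On/Off" constraints: the exact limit of polynomial-time rounding

Claude

*Autonomous unpublished manuscript*

**Abstract** Hijazi, Bonami, Cornuéjols and Ouorou described the convex hull of a monotone "on/off" constraint by exponentially many inequalities. In a routing problem with M/M/1 delay constraints, they observed that one inequality per path already gives good bounds. We ask whether the omitted inequalities, or any other efficient method, can give a better worst-case guarantee on throughput and delay.

Let each commodity have at most $p\ge2$ prescribed paths, of which at most $N\le p$ may be active. On every feasible instance, rounding the one-inequality relaxation gives a routing that becomes feasible when capacities are multiplied by
$$\frac{p\,(p+N-2)}{N\,(p-1)}.$$
For all fixed $p$ and $N$, achieving any smaller constant is NP-hard. More generally, assuming P ≠ NP, we determine all pairs of constant losses in throughput and delay that can be achieved in polynomial time. Without any complexity assumption, the full convex hull model has the same guarantee as the one-inequality model, while the big-M model has a strictly worse one when $N<p$.

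**Keywords** mixed integer nonlinear programming, on/off constraints, routing problems, multiple delay constraints, rounding, hardness of approximation.

## 1 Introduction

An "on/off" constraint has to hold only when an indicator variable equals 1. Such constraints arise in the Delay Constrained Routing Problem of Ben-Ameur and Ouorou [5], where a path must meet a deadline only if it carries traffic. We study the version of Hijazi, Bonami, Cornuéjols and Ouorou [9].

A directed network has arc set $E$ and capacities $c_e>0$. Commodity $k$ has a demand $v_k>0$, a deadline $\alpha_k>0$ and a list of at most $p$ candidate paths $P_k^i$. All data are rational. A *routing* is a family $\phi_k^i\ge0$ with $\sum_i\phi_k^i=1$ for each $k$. Path $P_k^i$ is *active* if $\phi_k^i>0$, and an *$N$-routing* has at most $N$ active paths per commodity. Loads and delays are
$$x_e(\phi)=\sum_k\sum_{i:\,e\in P_k^i}v_k\phi_k^i,\qquad D_P(x)=\sum_{e\in P}\frac1{c_e-x_e},$$
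with $D_P(x)=+\infty$ if $x_e\ge c_e$ for some $e\in P$. For $a,b\ge1$, a routing is *$(a,b)$-feasible* if
$$D_{P_k^i}\big(x(\phi)/a\big)\le b\,\alpha_k\quad\text{whenever }\phi_k^i>0.\tag{1}$$
Thus a fraction $1/a$ of every demand travels within $b$ times its deadline. *Feasible* means $(1,1)$-feasible. A routing is $(\lambda,\lambda)$-feasible exactly when it is feasible for the capacities $\lambda c$.

The best model in the experiments of [9] keeps a single nonlinear inequality from the convex hull of each delay constraint. How far from feasible can an instance be when this relaxation accepts it, and can any tractable method do better? Our main result answers both questions. Put
$$\kappa=1+\frac{(p-2)(p-N)}{N(p-1)}$$
and consider the condition
$$a\ge\frac pN\qquad\text{and}\qquad\frac\kappa a+\frac1b\le1.\tag{2}$$

**Theorem 1** *Fix integers $p\ge2$ and $1\le N\le p$, and consider instances with at most $p$ candidate paths per commodity.*

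1. *Given an instance that has a feasible routing, one can compute in polynomial time an $N$-routing that is $(a,b)$-feasible for all $a,b\ge1$ satisfying (2).*
2. *For any fixed $a,b\ge1$ violating (2), it is NP-hard to distinguish instances that have a feasible $1$-routing from instances that have no $(a,b)$-feasible $N$-routing. This holds for acyclic networks with polynomially bounded integer data.*

For $a=b$, the threshold is the capacity factor $1+\kappa=p(p+N-2)/(N(p-1))$. It equals $p$ for mono-routing and $2$ when all candidate paths may be active. For $b=1$, the theorem shows that the maximum concurrent throughput under exact deadlines has no constant-factor approximation unless P = NP, even with two candidate paths per commodity.

Most of the work is in part 2. Section 2 constructs finite systems of "on/off" constraints that cannot be rounded when (2) fails. Section 3 gives the algorithm and turns these systems into networks. Section 4 determines the exact guarantees of the models of [9].

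We write $[n]=\{1,\dots,n\}$ and $\theta=\frac{p-N}{p(p-1)}$. Then
$$0\le\theta\le\frac1p,\qquad (p-1)\theta=1-\frac Np,\qquad \kappa=\frac pN(1-\theta).\tag{3}$$
We also put $\tau=a/b$ and $\sigma=a-\tau$. Condition (2) fails exactly when $a<p/N$ or $\sigma<\kappa$.

## 2 Systems of "on/off" constraints that cannot be rounded

Consider first a single arc of capacity $\gamma$. Suppose it is a candidate path of a commodity with negligible demand and deadline $1/(\gamma-\beta)$. Its load must stay below $\gamma$, and must be at most $\beta$ when the path is "on". Under (1), the latter bound is relaxed to
$$a\Big(\gamma-\frac{\gamma-\beta}{b}\Big)=\sigma\gamma+\tau\beta .$$
We now combine many such constraints, with probabilities in the role of loads.

**Definition 1** Let $(\omega_t)_{t\in T}$ be finitely many independent random variables, uniform on a finite set $\Sigma$ with $|\Sigma|\ge2$.

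A *selector* is a map $\Phi:\Sigma^{J_\Phi}\to[p_\Phi]$, where $J_\Phi\subseteq T$ and $p_\Phi\le p$. We regard it as a random variable. The pairs $(\Phi,j)$ with $j\in[p_\Phi]$ are its *options*.

A *link* consists of a tail option $(\Phi,j)$, a head option $(\Psi,i)$ and rational parameters $0\le\beta\le\gamma\le1$, such that $J_\Phi\subseteq J_\Psi$ and
$$\Pr\big(\Psi=i\mid\omega_t,\ t\in J_\Phi\big)\le\begin{cases}\beta&\text{if }\Phi=j,\\ \gamma&\text{otherwise.}\end{cases}\tag{4}$$

A *scheme* is a finite ordered list of selectors with a finite set of links. Every link must go from an earlier selector to a later one, and no option may be both a tail and a head.

An *$\varepsilon$-response* assigns to each selector a probability vector $g(\Phi)$ on $[p_\Phi]$, with at most $N$ nonzero entries, so that every link satisfies
$$g_j(\Phi)>0\ \Longrightarrow\ g_i(\Psi)\le\sigma\gamma+\tau\beta+\varepsilon.\tag{5}$$

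**Theorem 2** *If (2) fails, then there are a scheme and an $\varepsilon>0$ for which no $\varepsilon$-response exists.*

*Proof* We use finitely many independent, finitely valued variables with rational distributions. For a suitable $\Sigma$, each is a function of its own $\omega_t$. A *root* is a selector with $J_\Phi=\emptyset$ and $p_\Phi=1$, so that $g_1(\Phi)=1$ in any response. Each case below uses finitely many strict inequalities, and $\varepsilon$ is chosen last, small enough to preserve them.

**Case 1: $a<p/N$.** Let $\Psi$ be uniform on $[p]$. Link a root to every option of $\Psi$ with $\beta=\gamma=1/p$. A response would have $g_i(\Psi)\le a/p+\varepsilon<1/N$ for all $i$. This is impossible with at most $N$ nonzero entries.

**Case 2: $\sigma<1$.** Choose a rational $\beta\in(0,1)$ with $\sigma+\tau\beta<1$. Choose $m$ so that $\vartheta=(1-\beta)^m$ satisfies $\sigma+a\vartheta<1$.

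Let $\Phi_0$ be a root. For $t<m$, let $\Phi_{t+1}=1$ if $\Phi_t=1$ and a new coin with success probability $1-\beta$ succeeds. Otherwise let $\Phi_{t+1}=2$. Link $(\Phi_t,1)$ to $(\Phi_{t+1},2)$ with parameters $\beta$ and $\gamma=1$. Then $\Pr(\Phi_m=1)=\vartheta$, and by induction every response has $g_1(\Phi_m)>0$. Make an independent copy $\Phi'_0,\dots,\Phi'_m$ of this chain.

Let $\Psi=2$ if $\Phi_m=1\ne\Phi'_m$, and $\Psi=1$ if $\Phi'_m=1\ne\Phi_m$. In the remaining cases a new fair coin determines $\Psi\in[2]$. Link $(\Phi_m,1)$ to $(\Psi,1)$ and $(\Phi'_m,1)$ to $(\Psi,2)$. Both links satisfy (4) with parameters $\vartheta/2$ and $(1+\vartheta)/2$. A response would therefore have
$$g_1(\Psi)+g_2(\Psi)\le\sigma+a\vartheta+2\varepsilon<1.$$

**Case 3: $1\le\sigma<\kappa$.** Here $\kappa>1$, so $p\ge3$. We will force a response to use $p$ options that have probability close to $\theta$ and overlap little. These options will then block a final selector.

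*Parameters.* Define
$$\theta_0=1,\qquad\theta_{t+1}=\frac{1-(1-\theta_t)/\kappa}{p-1}.$$
This affine recursion has slope $1/(\kappa(p-1))\in(0,1)$, and by (3) its fixed point is $\theta$. Hence $\theta_t$ decreases to $\theta$. Put
$$\gamma_0=\frac1{N\kappa}=\frac1{p(1-\theta)}\le\frac1{p-1}\le\frac12 .$$
Since $\sigma<\kappa$, we can choose $m$ and $r\ge2p$ so that $\vartheta=\theta_{m+1}$ and $\zeta=(2p-1)/r$ satisfy
$$\sigma\big(\gamma_0+2(\vartheta-\theta)\big)<\frac1N,\qquad\frac\sigma\kappa+a\zeta<1.\tag{6}$$
As $\sigma\ge1$, these inequalities also ensure that all link parameters below are at most 1.

By Ramsey's theorem there is an $R$ with the following property. Every coloring of the $r$-subsets of $[R]$ with $(p-1)^{p^2}$ colors is constant on the $r$-subsets of some set of size $r+p-1$.

Let $X$ be a uniformly random ranking of $[R]$. For an $r$-subset $S$, written in increasing order, let $Y_S\in[r]$ be the position of its top-ranked element. Call $Y_S$ *central* if $p\le Y_S\le r-p$. Since $Y_S$ is uniform, it fails to be central with probability $\zeta$.

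*Step 1: options of probability close to $\theta$.* For $t\in[m+1]$, take independent variables $C_t\in\{0,1\}$ with $\Pr(C_t=1)=1/\kappa$, and $W_t$ uniform on $[p-1]$. Start with a root at depth 0. For every option $(\Phi,j)$ with $j<p$ at depth $t<m$, create a selector at depth $t+1$:
$$\Phi^j=\begin{cases}p&\text{if }\Phi\ne j\text{ and }C_{t+1}=1,\\ W_{t+1}&\text{otherwise.}\end{cases}$$
Link $(\Phi,j)$ to $(\Phi^j,p)$ with $\beta=0$ and $\gamma=1/\kappa$. Selectors at depth $t$ use the variables $(C_s,W_s)_{s\le t}$. By induction, each of their options $j<p$ has probability $\theta_t$.

*Step 2: dependence on the ranking.* For every option $(\Phi,j)$ with $j<p$ at depth $m$, and every $r$-subset $S$, create a selector $\Phi^{j,S}$. Its value is given by the first applicable rule:

- it is $p$ if $Y_S$ is not central, or if both $\Phi\ne j$ and $C_{m+1}=1$;
- it is the residue of $Y_S$ modulo $p$ if this residue lies in $[p-1]$;
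- otherwise it is $W_{m+1}$.

Link $(\Phi,j)$ to $(\Phi^{j,S},p)$ with $\beta=\zeta$ and $\gamma=1/\kappa+\zeta$. The event "$\Phi=j$ or $C_{m+1}=0$" has probability $(p-1)\vartheta$. So for $l\in[p-1]$,
$$\Pr(\Phi^{j,S}=l\mid X)=\begin{cases}(p-1)\vartheta&\text{if $Y_S$ is central and }Y_S\equiv l\pmod p,\\ \vartheta&\text{if $Y_S$ is central and }Y_S\equiv0\pmod p,\\0&\text{otherwise.}\end{cases}\tag{7}$$

Make $p^2$ copies of Steps 1 and 2. They share $X$, and each has its own independent variables $C_t,W_t$.

*Step 3: final selectors.* A *configuration* consists of:

- a value $l\in[p-1]$;
- elements $s_1<\dots<s_{r+p-1}$ of $[R]$, which define windows $S_i=\{s_i,\dots,s_{i+r-1}\}$ for $i\in[p]$;
- selectors $\Phi_1,\dots,\Phi_p$ from Step 2, in $p$ distinct copies, with $\Phi_i$ built from the set $S_i$.

Fix a configuration and put $\pi_i(X)=\Pr(\Phi_i=l\mid X)$. If $Y_{S_i}$ is central, the top element of $S_i$ is among $s_p,\dots,s_r$, so it belongs to every window. All windows with central $Y_{S_i}$ therefore have the same top element $s_n$. Their values $Y_{S_i}=n+1-i$ are distinct modulo $p$.

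By (7), we can thus choose distinct indices $i_1,i_2\in[p]$, as functions of $X$, such that
$$\pi_{i_1}+\pi_{i_2}\le p\vartheta,\qquad\pi_i=0\ \text{ for }i\notin\{i_1,i_2\}.\tag{8}$$

Let $U$ be a new variable equal to $1$, $2$, $0$ with probabilities $\gamma_0$, $\gamma_0$, $1-2\gamma_0$. Create a selector $\Psi$ as follows. If $U\ne0$ and $\Phi_{i_U}\ne l$, then $\Psi=i_U$. Otherwise a further new variable picks $\Psi$ uniformly in $[p]\setminus\{i_1,i_2\}$. For each $i\in[p]$, link $(\Phi_i,l)$ to $(\Psi,i)$ with
$$\beta=0,\qquad\gamma=\gamma_0+2(\vartheta-\theta).$$

To check (4), condition on the variables of $\Phi_i$, which include $X$. If $i\in\{i_1,i_2\}$, the probability of $\Psi=i$ is $0$ when $\Phi_i=l$ and $\gamma_0$ otherwise.

If $i\notin\{i_1,i_2\}$, then $\Phi_i\ne l$ by (8). The copies are independent given $X$, so the probability of $\Psi=i$ is
$$\frac{1-\gamma_0(2-\pi_{i_1}-\pi_{i_2})}{p-2}\le\frac{1-2\gamma_0+\gamma_0p\vartheta}{p-2}=\gamma_0+\frac{\gamma_0p}{p-2}(\vartheta-\theta)\le\gamma.$$
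Here we used $1=\gamma_0p(1-\theta)$ and $\gamma_0p/(p-2)\le3/2$.

We add such a selector for every configuration, and order all selectors by creation. Tails are options $j<p$ from Steps 1 and 2. Heads are options $p$ from these steps, or options of final selectors. So we have a scheme.

*Step 4: there is no response.* Suppose $g$ is an $\varepsilon$-response, and call $(\Phi,j)$ *used* if $g_j(\Phi)>0$. By (6), the bound in (5) is below 1 for every link of Steps 1 and 2. Hence, when the tail of such a link is used, the selector at its head has a used option other than $p$.

Starting from the root, we find in each copy a used option $(\Phi,j)$ with $j<p$ at depth $m$. For every $S$, we then choose a used option $l<p$ of $\Phi^{j,S}$. Color $S$ by the vector of these choices over the $p^2$ copies.

By the choice of $R$, the color is constant on the $r$-subsets of some set $\{s_1<\dots<s_{r+p-1}\}$. Some value $l$ occurs at least $p$ times in this color vector. This gives a configuration in which all the options $(\Phi_i,l)$ are used. By (5) and (6), its final selector has $g_i(\Psi)<1/N$ for all $i$, a contradiction. ∎

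**Connections to earlier works: theory** The Ramsey argument on consecutive windows is the classical one of Erdős and Hajnal for shift graphs. Reading the position of the top element modulo $p$ is a standard way of building a Rokhlin tower. Together they play the role that Kneser-type theorems play in the hardness proofs of Dinur, Regev and Smyth [6] and of Austrin, Bhangale and Potukuchi [2]. What is specific to "on/off" constraints is that an arbitrarily small flow triggers the full bound (5). This drives the recursion of Step 1, whose fixed point is also the rounding threshold of the next section.

## 3 Application: The Delay Constrained Routing Problem

### 3.1 Mathematical models and rounding

We first delete every candidate path with $D_{P_k^i}(0)>\alpha_k$, since no feasible routing uses it. We also delete arcs lying on no remaining path. Following [5,9], let $u_e<c_e$ be the largest load that $e$ can carry, the other arcs being empty, while some candidate path through $e$ meets its deadline.

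The continuous relaxations below share a routing $\phi$, loads $x$ and indicators $z$, subject to
$$x(\phi)\le x\le u,\qquad\phi_k^i\le z_k^i\le1,\qquad\sum_iz_k^i\le N.$$
They differ in the constraint attached to a path $P=P_k^i$, whose indicator we abbreviate to $z$.

**Big-M model $(P_{bigM})$.** With $M=D_P(u)$,
$$D_P(x)\le z\alpha_k+(1-z)M.$$

**Convex hull model $(P_{hull})$.** We require $(x,z)\in\operatorname{conv}(\Gamma_0\cup\Gamma_1)$, where
$$\Gamma_0=[0,u]\times\{0\},\qquad\Gamma_1=\{x\in[0,u]:D_P(x)\le\alpha_k\}\times\{1\}.$$
This is the set described by exponentially many inequalities in [9, Theorem 2].

**Projected model $(P_{proj})$.** For a constant $\epsilon_0>0$ with $u_e+\epsilon_0\le c_e$ for all $e$,
$$\sum_{e\in P}\frac{z^2}{zc_e-x_e+(1-z)(u_e+\epsilon_0)}\le z\alpha_k.\tag{9}$$
This inequality is valid for $(P_{hull})$ by [9, Corollary 3].

For a positive vector $h$, put $H_P(h)=\big(\sum_{e\in P}1/h_e\big)^{-1}$. As a multiple of a harmonic mean, $H_P$ is concave and nondecreasing.

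**Lemma 1** *Let $\phi$ be a routing with $x(\phi)<c$ such that*
$$H_{P_k^i}(c-x(\phi))\ge\theta/\alpha_k\quad\text{whenever }\phi_k^i\ge\theta.\tag{10}$$
*For each commodity, keep paths in decreasing order of $\phi_k^i$ until their total reaches $N/p$, and rescale this total to 1. The result $\hat\phi$ is an $N$-routing with $x(\hat\phi)\le(p/N)x(\phi)$. It is $(a,b)$-feasible whenever (2) holds.*

*Proof* Pad the fractions of a commodity with zeros to obtain $\phi^1\ge\dots\ge\phi^p$, and suppose $n$ paths are kept. The $N$ largest fractions sum to at least $N/p$, so $n\le N$. The rescaling factor is at most $p/N$.

If $n=1$, then $\phi^n\ge1/p\ge\theta$. If $n\ge2$, then
$$(p-1)\phi^n\ge\phi^n+\dots+\phi^p>1-N/p=(p-1)\theta.$$
So (10) applies to every kept path $P$. Let $t=p/(Na)\le1$. Then
$$c-x(\hat\phi)/a\ge(1-t)c+t\big(c-x(\phi)\big)>0.$$
Since $P$ was not deleted, $H_P(c)\ge1/\alpha_k$. Concavity, (3) and (2) give
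$$H_P\big(c-x(\hat\phi)/a\big)\ge\frac{1-t+t\theta}{\alpha_k}=\frac{1-\kappa/a}{\alpha_k}\ge\frac1{b\alpha_k}.\tag{11}$$
∎

**Corollary 1** *Lemma 1 applies to every feasible point of $(P_{proj})$, and hence of $(P_{hull})$.*

*Proof* Each denominator in (9) lies in $(0,c_e-x_e]$. So (9) implies $zD_P(x)\le\alpha_k$, and therefore $H_P(c-x(\phi))\ge z/\alpha_k\ge\phi_k^i/\alpha_k$. ∎

With nonnegative arc costs, the scaled loads $x(\hat\phi)/a$ also cost no more than the point that was rounded.

Convex programs are in general solved only approximately. The next argument absorbs the error, so that the boundary of (2) is attained.

*Proof of Theorem 1, part 1* Let $\mu=\min\{\min_ec_e,\ \min_k1/\alpha_k\}$ and $\nu=\mu/|E|$. On the polytope of routings with $c_e-x_e(\phi)\ge\mu$ for all $e$, consider the concave function
$$G(\phi)=\min_{k,i}\Big\{H_{P_k^i}(c-x(\phi))-\frac{\phi_k^i}{\alpha_k}-(1-\phi_k^i)\nu\Big\}.$$

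A feasible routing lies in this polytope, because every loaded arc is on an active path. It has $H_P\ge\nu$ on all paths and $H_P\ge1/\alpha_k\ge\nu$ on active ones. Hence $\max G\ge0$.

Values and supergradients of $G$ are computable in polynomial time, and $G$ has a Lipschitz constant of polynomial bit size. The ellipsoid method [7] therefore finds, in polynomial time, a point of the polytope with $G\ge-\nu/2$. At this point, $\phi_k^i\ge\theta$ implies
$$H_{P_k^i}(c-x(\phi))\ge\theta/\alpha_k+(1-\theta)\nu-\nu/2\ge\theta/\alpha_k,$$
since $\theta\le1/2$. Now apply Lemma 1. ∎

### 3.2 Hardness

We reduce from the following problem of Guruswami and Lee. The measure of a vertex set is its share of the vertices. The proof below works equally for weighted vertices.

**Theorem 3 ([8])** *For all integers $Q,q\ge2$ and every $\eta>0$, it is NP-hard to distinguish the following two cases for a $Qq$-uniform hypergraph $(V,\mathcal E)$.*

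- *Yes: there is a coloring of $V$ with $q$ colors in which every color occurs at least $Q-1$ times in every hyperedge.*
- *No: every subset of $V$ of measure at least $\eta$ contains a hyperedge.*

We may assume $\mathcal E\ne\emptyset$. The *$0$-tree* is the set consisting of the empty tuple. An *$n$-tree* is a set $\bigcup_{w\in f}\{w\}\times\mathcal T_w\subseteq V^n$, where $f\in\mathcal E$ and each $\mathcal T_w$ is an $(n-1)$-tree. It has $(Qq)^n$ elements. For fixed $n,Q,q$ there are polynomially many $n$-trees.

**Lemma 2**

1. *In the Yes case, let $B$ be a set of color vectors of length $n$. In any $n$-tree, the share of tuples whose color vector lies in $B$ is at most $|B|q^{-n}+n/Q$.*
2. *In the No case, a subset of $V^n$ containing no $n$-tree has product measure at most $n\eta$.*

*Proof* 1. Each color vector has share at least $(1-1/Q)^nq^{-n}$. Sum this bound over the complement of $B$.

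2. The claim is clear for $n=0$. For $n\ge1$, consider the vertices $w$ whose section contains an $(n-1)$-tree. They contain no hyperedge, so they have measure less than $\eta$. By induction, every other section has measure at most $(n-1)\eta$. ∎

*Proof of Theorem 1, part 2* Take the scheme and the $\varepsilon$ of Theorem 2, and let $\ell$ be the number of links. Choose $\delta>0$ so that $3a\delta\le\varepsilon$ and $1/\delta$ is a common multiple of the denominators of all link parameters. Apply Theorem 3 with color set $\Sigma$, with $Q\ge\max\{2,|T|/\delta\}$, and with $\ell|T|\eta<1$. All these constants depend only on $p,N,a,b$.

**Commodities.** We define them from the last selector to the first. Let $(\Phi,j)$ be a tail option and $\xi\in V^{J_\Phi}$. A *test* for $(\Phi,j,\xi)$ consists of:

- a link from $(\Phi,j)$ to some option $(\Psi,i)$;
- a tree $\mathcal T\subseteq V^{J_\Psi\setminus J_\Phi}$;
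- for each $\xi'\in\mathcal T$, one commodity of $\Psi$ over the tuple $(\xi,\xi')$.

We say that these $|\mathcal T|$ distinct commodities are *listed* by the test.

For every $\xi\in V^{J_\Phi}$, and every choice of one test for each tail option of $\Phi$, create one *commodity of $\Phi$ over $\xi$*. It has one candidate path per option of $\Phi$. If $\Phi$ is the $n$th selector, its demand is $v_\Phi=\delta^{-n}$. The scheme is fixed and each test lists boundedly many commodities, so there are polynomially many commodities.

**Pipes and deadlines.** We now proceed from the first selector to the last. Let $L_\Phi$ be the larger of $1/\delta$ and the number of pipe arcs created for earlier selectors. Commodities of $\Phi$ have deadline $L_\Phi+1$.

Consider a commodity $k$ of $\Phi$ and a tail option $(\Phi,j)$. Let the test chosen by $k$ for this option have head $(\Psi,i)$, parameters $\beta,\gamma$ and tree $\mathcal T$. Put $\Delta=|\mathcal T|v_\Psi$. Create a new directed path, called a *pipe*, with
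$$L_\Phi(\gamma-\beta+\delta)\Delta\ \text{ arcs, each of capacity }\ (\gamma+3\delta)\Delta .$$
Both numbers are positive integers. The pipe is traversed by path $j$ of its *owner* $k$, by path $i$ of each listed commodity, and by no other path. Note that $1\le v_\Phi\le\delta\Delta$.

No option is both a tail and a head. So the path of a tail option traverses only its own pipe. Any other path of a commodity of $\Phi$ traverses at most $L_\Phi$ pipe arcs.

**The network.** Order all pipes linearly, and give each commodity its own source and sink. Each candidate path visits its pipes in this order, using connecting arcs that belong to no other path. If a path of commodity $k$ has $n$ connecting arcs, give them capacity $v_k+n$. Together they then contribute delay at most 1.

The network is acyclic, and its size and data are polynomially bounded.

**The Yes case.** Let $\chi:V\to\Sigma$ be the coloring. Route each commodity of $\Phi$ over $\xi$ entirely on path $\Phi(\chi(\xi))$.

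By (4) and Lemma 2, the listed commodities put load at most $(\gamma+\delta)\Delta$ on a pipe. If the owner uses the pipe, they put at most $(\beta+\delta)\Delta$. The owner adds at most $\delta\Delta$.

Thus every pipe arc has residual capacity at least $\delta\Delta\ge1$, and all paths of non-tail options meet their deadlines. A pipe used by its owner has residual capacity at least $(\gamma-\beta+\delta)\Delta$ on each arc, so its delay is at most $L_\Phi$. This 1-routing is feasible.

**The No case.** Suppose $\phi$ is an $(a,b)$-feasible $N$-routing. Say that a test with head $(\Psi,i)$ *passes* if the mean of $\phi_{k'}^i$ over its listed commodities $k'$ is at most $\sigma\gamma+\tau\beta+\varepsilon$.

Suppose an owner sends positive flow through its pipe, and let $x$ be the load of the pipe. By (1) and $L_\Phi\delta\ge1\ge\gamma-\beta$,
$$(\gamma+3\delta)\Delta-\frac xa\ \ge\ \frac{L_\Phi(\gamma-\beta+\delta)\Delta}{b(L_\Phi+1)}\ \ge\ \frac{(\gamma-\beta)\Delta}{b}.$$
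Hence $x/\Delta\le\sigma\gamma+\tau\beta+3a\delta$, and the test of this pipe passes.

For each pair $(\Phi,\xi)$, select a commodity $k(\Phi,\xi)$ that has a failing test at every tail option for which some test fails. Such a commodity exists because every combination of tests was created. By the previous paragraph,
$$\phi^j_{k(\Phi,\xi)}>0\ \Longrightarrow\ \text{every test for }(\Phi,j,\xi)\text{ passes.}\tag{12}$$

Draw $\xi\in V^T$ from the product measure, and let $g(\Phi)$ be the vector of fractions of the commodity $k(\Phi,\xi|_{J_\Phi})$. Fix a link from $(\Phi,j)$ to $(\Psi,i)$, and condition on a value of $\xi|_{J_\Phi}$ with $g_j(\Phi)>0$.

Consider the values of $\xi|_{J_\Psi\setminus J_\Phi}$ for which (5) fails. They contain no tree, since the selected commodities over such a tree would form a failing test, contrary to (12). By Lemma 2, the link violates (5) with probability at most $|T|\eta$.

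As $\ell|T|\eta<1$, some $\xi$ violates no link. For this $\xi$, the family $g$ is an $\varepsilon$-response, contradicting Theorem 2. ∎

**Connections to earlier works: application** Ben-Ameur and Ouorou [5] proved that exact feasibility is NP-complete. They also introduced the relaxation $zD_P(x)\le\alpha_k$, which [9, Proposition 2] shows to be dominated by (9). Corollary 1 uses only this weaker inequality, so their relaxation has the same guarantee.

Andrews [1] showed that delay bounds on active candidate paths are hard to meet even approximately. Ben-Ameur, Beraud-Sudreau, Kerivin and Martin [4] recently proved strong NP-hardness with three commodities and all paths allowed. They also gave a relaxation dominating the disjunctive ones, and an approximation algorithm based on it. Theorem 1 limits the constants that any polynomial-time method can guarantee over all instances with $p$ candidate paths. It does not exclude better instance-dependent guarantees.

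For $N=p$, the boundary of (2) consists of throughput $1-\epsilon$ at delay factor $1/\epsilon$. This trade-off appears as an algorithmic guarantee for one commodity with load-dependent delays [11], and for several commodities with constant delays [12]. Keeping the large fractions of a relaxed solution is a classical rounding device [10]. The hardness for $a<p/N$ needs only capacities, and is a routine consequence of the work on promise problems in [3,8]. To our knowledge, the boundary $\kappa/a+1/b=1$ for $\kappa>1$, and the matching hardness for every $\kappa$, are new.

## 4 Comparison of the models

For fixed $p$ and $N$, say that a model *guarantees* $(a,b)$ if every instance on which its continuous relaxation is feasible has an $(a,b)$-feasible $N$-routing. The following results need no complexity assumption.

**Proposition 1** *Each of $(P_{proj})$ and $(P_{hull})$ guarantees $(a,b)$ if and only if (2) holds.*

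*Proof* Sufficiency is Corollary 1. Suppose (2) fails. Apply the construction of Section 3.2 to the complete $Qq$-uniform hypergraph on at least $Qq/\eta$ vertices. This is a No instance, so the network has no $(a,b)$-feasible $N$-routing.

For each commodity $k$ of $\Phi$, put $z_k^j=\phi_k^j=\Pr(\Phi=j)$, and let $x=x(\phi)$. We show that this point satisfies $(P_{hull})$, and hence $(P_{proj})$. If the owner's path through a pipe has indicator $z$, then by (4) the load of the pipe is at most
$$z(\beta+\delta)\Delta+(1-z)\gamma\Delta.\tag{13}$$

All pipe arcs thus have residual capacity at least 1. The deadline of a listed commodity gives $u_e\ge c_e-1\ge\gamma\Delta$ on pipe arcs, and connecting arcs have $u_e\ge v_k$. So $x\le u$. Paths of non-tail options meet their deadlines at $x$, so their hull constraints hold.

The path of a tail option meets its deadline with load $(\beta+\delta)\Delta$ on its pipe and $v_k$ on its connecting arcs. By (13), $x\le zy+(1-z)u$ for some $(y,1)\in\Gamma_1$. Both $\Gamma_0$ and $\Gamma_1$ are closed under lowering loads towards 0, so $(x,z)\in\operatorname{conv}(\Gamma_0\cup\Gamma_1)$. ∎

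**Proposition 2** *$(P_{bigM})$ guarantees $(a,b)$ if and only if $\frac{p}{Na}+\frac1b\le1$.*

*Proof* For sufficiency, round as in Lemma 1. Without (10), the argument for (11) still gives the lower bound $(1-t)/\alpha_k$, which is enough.

For necessity, fix a small rational $\delta>0$ and take two groups of $p$ disjoint arcs of capacity 1. Each group has a heavy commodity with demand $p(1-\delta)$, deadline $\Lambda$, and one path through each arc of the group. For every pair of arcs, one from each group, add a light commodity with demand $\delta/p$, deadline $1+\delta$, and one path through each arc of the pair. Complete each path with private arcs of total delay at most $\delta$. For large $\Lambda$, no path is deleted.

Split every commodity evenly and put $z=\phi\le1/2$. Each unit arc has load $1-\delta/2$, so every delay is at most $2/\delta+\delta$. Every path has $M\ge\Lambda-\delta$. The relaxation is therefore feasible for large $\Lambda$.

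In any $N$-routing, each group has an arc of load at least $p(1-\delta)/N$. The light commodity of this pair uses one of the two arcs. Hence $(a,b)$-feasibility requires
$$\frac{p(1-\delta)}{Na}+\frac1{b(1+\delta)}\le1 .$$
If $p/(Na)+1/b>1$, this fails for small $\delta$. ∎

The sufficiency argument did not use the big-M inequality. In the worst case, that inequality therefore adds nothing to the bounds on the loads.

Table 1 lists the capacity factors for the values of $p$ and $N$ tested in [9].

**Table 1** Smallest guaranteed capacity factor. The first entry is for $(P_{proj})$ and $(P_{hull})$, and is optimal in polynomial time unless P = NP. The entry in parentheses is for $(P_{bigM})$.

| | $p=2$ | $p=3$ | $p=10$ |
|---|---|---|---|
| Mono-routing, $N=1$ | 2 (3) | 3 (4) | 10 (11) |
| Bi-routing, $N=2$ | 2 (2) | 9/4 (5/2) | 50/9 (6) |
| Multiple-routing, $N=p$ | 2 (2) | 2 (2) | 2 (2) |

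## 5 Conclusion

For M/M/1 delays and prescribed lists of at most $p$ paths, condition (2) separates the constant throughput and delay losses achievable in polynomial time from those that are NP-hard. One convex inequality per path, followed by a simple rounding, attains the whole boundary. Stronger relaxations may help on particular instances and in branch-and-bound, but no tractable one improves this worst case unless P = NP.

The hard instances use prescribed paths, widely different deadlines and very large constants from Ramsey's theorem. We do not know the thresholds when all paths of the network are allowed, or when the number of arcs per path is bounded.
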